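# Rerooted Levin Tree Search: A Proof by Area

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\sqrt{\text{LTS}}$ algorithm of Orseau, Hutter and Lelis [2024] divides its effort among policy-guided searches started at all visited nodes. Their main theorem bounds the step at which a non-root node is visited, in terms of any decomposition of the path to that node into subtasks. We give a short, self-contained proof of this theorem, for arbitrary policies, adaptive weights and tie-breaking. Each visited non-root node is drawn as a tile of area 1, and each rerooted search as a box. The tiles are disjoint and the boxes cover them, so the number of tiles is at most the total area of the boxes. One elementary lemma and one observation about the queue replace the seven auxiliary results of the original proof.

## 1 Introduction

A policy-guided tree search uses probabilities on the edges to decide which node to visit next. For Levin Tree Search (LTS), the number of visits needed to reach a node is bounded in terms of the probability of the whole path to it [Orseau et al., 2018]. The $\sqrt{\text{LTS}}$ algorithm [Orseau et al., 2024] starts a new search at each visited node and shares time among these searches according to weights, in the spirit of Levin [1973]. Its guarantee depends on the probabilities of separate pieces of the path rather than on their product.

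A small run shows how such a guarantee can be read from a picture.

**Example 1 (Five nodes).** Take a binary tree with probability $1/2$ on every edge. Give weight 1 to the root and to the third visited node, and weight 0 to all others. Then $\sqrt{\text{LTS}}$ visits the root $n_1$, its children $n_2,n_3$, and then the children $n_4,n_5$ of $n_3$.

Draw each non-root node as a tile whose width is its path probability and whose height is the inverse of that probability. Stand children on their parents, as in Figure 1. Each tile has area 1. The searches started at $n_1$ and $n_3$ each fill a box of area 2, which accounts for the four visits after the root.

```
 6                 +-------+-------+  -+
                   |       |       |   |
                   |  n4   |  n5   |   |  box of n3: [1/2,1) x (2,6]
                   |       |       |   |
 2 +---------------+-------+-------+  -+
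   |      n2       |      n3       |   |  box of n1: [0,1) x (0,2]
 0 +---------------+---------------+  -+
   0              1/2     3/4      1
```
*Figure 1: The tiles and boxes of Example 1.*

In this paper we turn this picture into a proof of the main theorem of Orseau et al. [2024, Theorem 11]. The key point is that one picture serves all roots at once: the cost of a node, measured from any of its ancestors, is the area of a rectangle standing on that ancestor.

The original proof develops a theory of *self-counting* cost functions and their compositions (see Appendix A). It is the only earlier proof of the full theorem that we know. Tuero et al. [2026] quote a coarser form, with a single maximum over all subtasks. Orseau et al. [2026, Theorem 4] prove this coarser form for a variant of the algorithm with a larger, depth-based cost. Their theorem also follows from our argument (Corollary 8).

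Several ingredients are classical. Nested intervals of probability appear in a standard proof of Kraft's inequality [Cover and Thomas, 2006], and drawings of trees as stacked rectangles are known as icicle plots [Kruskal and Landwehr, 1983]. The sum of inverse probabilities along a path is the tree-size estimator of Knuth [1975]. That the queue always holds a node on the path to the target is a basic step in the analysis of A\* [Hart et al., 1968]. From Orseau et al. [2024] we keep the use of this step, the charging of a node to the ancestor that determines its cost, and the final absorption of an additive 1. To our knowledge, the covering of unit-area tiles by boxes is new.

Section 2 fixes notation. Section 3 proves the covering lemma, which does not involve search, and Section 4 deduces the guarantee.

## 2 Notation and Background

We mostly follow the notation of Orseau et al. [2024]. The search space is a tree with root $n_1$. A node $n$ has children $\mathcal C(n)$, depth $d(n)$ and, unless it is the root, a parent $\mathrm{par}(n)$. We write $a\prec n$ when $a$ is a strict ancestor of $n$, and $a\preceq n$ when equality is allowed.

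A *policy* gives the children $n'$ of each node $n$ probabilities $\pi(n'|n)\ge0$ whose sum is at most 1. For $a\preceq n$, let $\pi(n|a)$ be the product of these probabilities along the path from $a$ to $n$, and let $\pi(n)=\pi(n|n_1)$. Thus $\pi(n)=\pi(a)\pi(n|a)$. We set $x/0=\infty$ for $x>0$.

For $a\prec n$, define the *rooted cost* $c$ and the *rooted slenderness cost* $\frac\lambda\pi$ by

$$
c(n;a)=\sum_{a\prec v\preceq n}\frac1{\pi(v|a)},
\qquad
\tfrac\lambda\pi(n;a)=\sum_{a\preceq v\preceq n}\frac1{\pi(v|a)}=c(n;a)+1. \tag{1}
$$

The $\sqrt{\text{LTS}}$ algorithm is a best-first search with initial queue $Q_1=\{n_1\}$. At step $t$ it visits a node $n_t\in Q_t$ of least cost, with any tie-breaking. It receives a *rerooting weight* $w_t\in[0,\infty)$ for this node and sets $Q_{t+1}=(Q_t\setminus\{n_t\})\cup\mathcal C(n_t)$. The cost of a non-root node in the queue is

$$
c^{\mathrm r}(n)=\min_{n_k\prec n}\frac{c(n;n_k)}{w_k}. \tag{2}
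$$

We write $w_{<t}=\sum_{k<t}w_k$. The weights may depend on the history of the search in any way, since we only ever reason about one fixed run.

## 3 Counting Nodes by Area

Suppose that each node of a finite tree has a budget, and that each non-root node is within the budget of one of its ancestors. Then the budgets bound the size of the tree.

**Lemma 2 (Covering).** Let $S$ be a finite set of nodes that contains $n_1$ and the parent of each of its other nodes, and let $b:S\to[0,\infty)$. Suppose that every $n\in S\setminus\{n_1\}$ has an ancestor $a\prec n$ with $c(n;a)\le b(a)$. Then

$$
|S|-1\ \le\ \sum_{a\in S}b(a).
$$

*Proof.* A finite $c(n;a)$ forces $\pi(n|\mathrm{par}(n))>0$, so $\pi$ is positive on $S$.

Give each $n\in S$ a half-open interval $I(n)$ of length $\pi(n)$ as follows. The root gets $[0,1)$, and the children in $S$ of a node get disjoint subintervals of its interval. They fit because their conditional probabilities sum to at most 1.

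Give each $n\in S$ the level $h(n)=\sum_{n_1\prec v\preceq n}1/\pi(v)$. For $a\prec n$, the relation $\pi(v)=\pi(a)\pi(v|a)$ yields

$$
h(n)-h(a)=\sum_{a\prec v\preceq n}\frac1{\pi(v)}=\frac{c(n;a)}{\pi(a)}. \tag{3}
$$

For $n\in S\setminus\{n_1\}$ and $a\in S$, define

$$
\begin{aligned}
\mathrm{Tile}(n)&=I(n)\times\big(h(\mathrm{par}(n)),\ h(n)\big], &&\text{of area } 1,\\
\mathrm{Box}(a)&=I(a)\times\big(h(a),\ h(a)+b(a)/\pi(a)\big], &&\text{of area } b(a).
\end{aligned}
$$

*The tiles are disjoint.* Take two distinct non-root nodes $n,n'$. If $n\prec n'$, then $h(n)\le h(\mathrm{par}(n'))$, so one tile lies above the other. If neither is an ancestor of the other, their paths from the root separate at some node, so $I(n)$ and $I(n')$ are disjoint.

*The boxes cover the tiles.* Given $n$, take $a\prec n$ with $c(n;a)\le b(a)$. Then $I(n)\subseteq I(a)$ and $h(a)\le h(\mathrm{par}(n))$, and (3) gives $h(n)\le h(a)+b(a)/\pi(a)$. Hence $\mathrm{Tile}(n)\subseteq\mathrm{Box}(a)$.

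The total area of the tiles, $|S|-1$, is therefore at most the sum of the areas of the boxes. ∎

## 4 The $\sqrt{\text{LTS}}$ Guarantee

It remains to choose budgets for the visited nodes. Each node will receive its weight times the largest weighted cost of a subtask that is unfinished after its visit.

**Definition 3 (Subtask decomposition).** Let $n_T$ be visited at step $T\ge2$. A *subtask decomposition* of $n_T$ is a chain

$$
n_1=n_{T_1}\prec n_{T_2}\prec\dots\prec n_{T_m}=n_T .
$$

Ancestors are visited before their descendants, so $1=T_1<\dots<T_m=T$.

**Theorem 4 ($\sqrt{\text{LTS}}$ guarantee; Orseau et al., 2024, Theorem 11).** Let $n_T$ be the node that $\sqrt{\text{LTS}}$ visits at step $T\ge2$. Every subtask decomposition of $n_T$ satisfies

$$
T\ \le\ \sum_{j<m}\big(w_{<T_{j+1}}-w_{<T_j}\big)\max_{j\le i<m}\frac1{w_{T_i}}\tfrac\lambda\pi(n_{T_{i+1}};n_{T_i}), \tag{4}
$$

where the right-hand side is read as $\infty$ if one of the maxima is infinite.

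*Proof.* Assume that the maxima are finite, and put

$$
\theta_j=\max_{j\le i<m}\frac{c(n_{T_{i+1}};n_{T_i})}{w_{T_i}},
\qquad\text{so that}\qquad \infty>\theta_1\ge\dots\ge\theta_{m-1}.
$$

We apply Lemma 2 to $S=\{n_1,\dots,n_T\}$, with $b(n_T)=0$ and

$$
b(n_k)=w_k\theta_j\qquad\text{for } T_j\le k<T_{j+1}.
$$

To check its hypothesis, fix $1<t\le T$ and let $i$ satisfy $T_i<t\le T_{i+1}$. Just before step $t$, the node $n_{T_i}$ has been visited and $n_{T_{i+1}}$ has not. The first unvisited node $n$ on the path from one to the other is thus in $Q_t$, and

$$
c^{\mathrm r}(n_t)\ \overset{(a)}\le\ c^{\mathrm r}(n)\ \overset{(b)}\le\ \frac{c(n;n_{T_i})}{w_{T_i}}\ \overset{(c)}\le\ \frac{c(n_{T_{i+1}};n_{T_i})}{w_{T_i}}\ \le\ \theta_i .
$$

Here (a) holds because $n_t$ has least cost in $Q_t$, (b) is from (2), and (c) holds because extending the path only adds terms to (1).

Let $n_k\prec n_t$ attain the minimum in (2) for $n_t$. This minimum is finite, so $w_k>0$. Since $k<t\le T_{i+1}$, we have $T_j\le k<T_{j+1}$ for some $j\le i$. Therefore

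$$
c(n_t;n_k)=w_k\,c^{\mathrm r}(n_t)\le w_k\theta_i\le w_k\theta_j=b(n_k).
$$

Lemma 2 now gives

$$
T\ \le\ 1+\sum_{j<m}\big(w_{<T_{j+1}}-w_{<T_j}\big)\,\theta_j. \tag{5}
$$

Finally, replace $c$ by $\frac\lambda\pi=c+1$ in each $\theta_j$. No term of the sum decreases, and the last term grows by $(w_{<T_m}-w_{<T_{m-1}})/w_{T_{m-1}}\ge1$. This absorbs the leading 1 and proves (4). ∎

**Remark 5 (Degenerate cases).** The two conventions in Theorem 4 are implicit in the original statement, and both are needed. For $T=1$ the sum in (4) would be empty. A product $0\cdot\infty$ can occur in (4) only if $w_1=0$, and it cannot be read as 0. To see this, take a chain with edge probabilities 1 in which only $n_{T-1}$ has positive weight. For every $T\ge3$, the decomposition $n_1\prec n_{T-1}\prec n_T$ would then give $T\le2$.

**Example 6 (Example 1, continued).** For the decomposition $n_1\prec n_3\prec n_5$ we have $\theta_1=\theta_2=2$. The only nonzero budgets are $b(n_1)=b(n_3)=2$, and their boxes are those of Figure 1. The boxes do not overlap and the tiles fill them, so (5) holds with equality.

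Bounding every maximum in (4) by the first one gives the coarser form of the guarantee [Orseau et al., 2024, Corollary 12].

**Corollary 7 (Single maximum).** Under the assumptions and conventions of Theorem 4,

$$
T\ \le\ w_{<T}\,\max_{i<m}\frac1{w_{T_i}}\tfrac\lambda\pi(n_{T_{i+1}};n_{T_i}).
$$

The same proof also handles larger rooted costs.

**Corollary 8 (Other rooted costs).** Let $\hat c$ satisfy $c(n;a)\le\hat c(n;a)\le\hat c(n';a)$ whenever $a\prec n\preceq n'$. Run the search with $\hat c$ in place of $c$ in (2). Then, for $T\ge2$ and every subtask decomposition of $n_T$ for which the maxima below are finite,

$$
T\ \le\ 1+\sum_{j<m}\big(w_{<T_{j+1}}-w_{<T_j}\big)\max_{j\le i<m}\frac{\hat c(n_{T_{i+1}};n_{T_i})}{w_{T_i}}.
$$

*Proof.* Repeat the proof of (5) with $\hat c$ in the definition of $\theta_j$. Step (c) holds by the monotonicity of $\hat c$. We obtain $c(n_t;n_k)\le\hat c(n_t;n_k)\le b(n_k)$, so Lemma 2 applies. ∎

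For instance, take $\hat c(n;a)=(d(n)-d(a))/\pi(n|a)$. This does not decrease as $n$ moves down the tree. It is at least $c(n;a)$, because each of the $d(n)-d(a)$ terms of $c(n;a)$ is at most $1/\pi(n|a)$. Bounding every maximum by the first one then gives Theorem 4 of Orseau et al. [2026]. Their search may also prune a visited node instead of expanding it. This does not affect the argument, since every strict ancestor of $n_T$ must have been expanded.

## 5 Conclusion

The $\sqrt{\text{LTS}}$ guarantee is a comparison of two areas. The policy lays out the visited non-root nodes as disjoint tiles of area 1. The weights and the subtask decomposition place a box on each visited node, and the best-first rule keeps every tile inside a box. The layout does not depend on the weights, and Lemma 2 does not mention the order of the visits. The lemma may therefore be useful for other rules that share time among rerooted searches.

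## A Comparison with the Original Proof

Orseau et al. [2024] call a cost function self-counting if, for every $\theta\ge0$, at most $\theta$ nodes have cost at most $\theta$. Their proof of Theorem 4 rests on seven auxiliary results from their Appendices B and D. The table shows what takes the place of each.

| Original proof | This proof |
|---|---|
| 1. A "complementary policy" on a subtree sums to 1 | Not needed |
| 2. The size of a subtree is a sum of slendernesses weighted by that policy | A tile has area 1 |
| 3. The slenderness cost is self-counting | The tiles are disjoint |
| 4. Each rooted cost is self-counting, by adapting 1–3 to other roots and shifting by 1 | Equation (3) |
| 5. A bound for compositions of non-monotone self-counting functions | The boxes cover the tiles |
| 6. The specialization of 5 to $c^{\mathrm r}$ | The choice of budgets |
| 7. The tree-to-path lemma, followed by a calculation with an auxiliary cost function | Inequalities (a)–(c) at a single step |

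Two of our formulas have counterparts in that paper. Inequality (5) is an intermediate line of its closing calculation. Identity (3) is a form of its telescoping property, which is used there to speed up the computation of costs and plays no part in the proof of the guarantee. Here it is what places all the rerooted searches in one picture.
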